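# A Sparsity Dichotomy for Bott-Duffin Precision Matrices and Application to Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process regression with a flat prior on the regression coefficients, the precision matrix is a Bott-Duffin inverse of the covariance matrix, and its zeros express conditional independence. We ask which models have such a zero wherever the training points are placed, and we show that one guaranteed zero forces almost all entries to vanish. If every sufficiently large training set gives at least one zero entry, then all precision matrices have boundedly many non-zero entries per row. Moreover, the domain splits into independent classes, each consisting of boundedly many linearly ordered pieces along which the process is a transformed Brownian motion. Neither continuity nor genericity is assumed, and with $p$ regressors the hypothesis is needed for only $p+2$ consecutive sample sizes. As applications, three regressors in general position exclude sparsity for every covariance function, and no continuous model on a domain of dimension at least two is sparse.

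## 1 Introduction

Consider a Gaussian process on a set $\mathcal D$ with a strictly positive-definite covariance function $\Sigma$ and mean $\boldsymbol\phi(t)^*\boldsymbol\beta$, where $\boldsymbol\phi:\mathcal D\to\mathbb R^p$ and $p\ge0$. We call $(\mathcal D,\Sigma,\boldsymbol\phi)$ a *model with $p$ regressors*. A finite training set $T\subseteq\mathcal D$ has a covariance matrix $\boldsymbol\Sigma_T$ and a design matrix $\mathbf X_T$ with rows $\boldsymbol\phi(t)^*$. Under a flat prior on $\boldsymbol\beta$, the quadratic form in the marginal likelihood has the matrix

$$
\mathbf M_T:=\boldsymbol\Sigma_T^{-1}-\boldsymbol\Sigma_T^{-1}\mathbf X_T\left(\mathbf X_T^*\boldsymbol\Sigma_T^{-1}\mathbf X_T\right)^\dagger\mathbf X_T^*\boldsymbol\Sigma_T^{-1}. \tag{1}
$$

Ameli and Shadden (2022) identified this singular Woodbury matrix with the Bott-Duffin inverse of $\boldsymbol\Sigma_T$ on $\operatorname{im}(\mathbf X_T)^\perp$ and adopted it as the precision matrix. They showed that a zero entry gives a conditional independence, and that marginal precisions are Schur complements.

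Several families of models are known to produce zeros for every $T$. Markov processes on a line have tridiagonal precision matrices (Gantmacher and Krein, 2002), which Ding and Zhang (2018) used for fast kriging. Cyclic tridiagonal precision matrices characterize reciprocal processes (Levy et al., 1990). On metric graphs, the free field (Lupu, 2016), the first-order Whittle-Matérn fields (Bolin et al., 2023, 2025), and their intrinsic counterpart (Bolin et al., 2026) have precision matrices that follow the underlying network. In the negative direction, Bolin et al. (2023) showed that isotropy is incompatible with the first-order Markov property on a large class of metric graphs.

These results start from a given family of covariances or a given pattern of zeros. We prescribe neither, and ask: *for which models does $\mathbf M_T$ have at least one zero for every large $T$?* The position of the zero may depend on $T$ in any way. To our knowledge, this question has not been studied, even for $p=0$. Our contributions are as follows.

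- We classify the zero patterns that can be shared by all subsequences of a sequence of training points. The only possible graphs are the complete graph, the cycle, the path, and the edgeless graph (Proposition 1).
- We show that a uniform bound on the number of non-zero entries per row forces a one-dimensional network structure, with an explicit bound on its complexity (Proposition 2).
- Our main result derives the same structure from a single zero in each precision matrix of order $n,\dots,n+p+1$, for any one $n\ge\max(4,p+1)$ (Theorem 4).

These results have the following consequences for Gaussian process regression.

- Either $\mathbf M_T$ always has $\mathcal O(|T|)$ non-zero entries, or there are arbitrarily large $T$ for which it has no zero at all.
- The second alternative holds for every covariance function if the regressors include a quadratic trend on a line or a linear trend in the plane. It also holds for every continuous model on a connected open subset of $\mathbb R^d$, $d\ge2$.

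The main obstacle is cancellation. Without it, the graph of a Schur complement is given by the fill-in rule of Parter (1961), and our question is an exercise in graph theory. In general, however, marginalization can also destroy edges. For instance, consecutive values of a first-order moving average have a precision matrix without zeros, while its alternate values are independent. We control cancellation by Ramsey arguments, in the spirit of results on unavoidable vertex-minors (Kwon and Oum, 2014).

Section 2 collects the facts we need about (1). Section 3 states the main results, Section 4 applies them to regression, and Section 5 concludes. The proofs for Section 3 are in Appendix A.

## 2 Preliminaries

All matrices are real. We write $(\cdot)^*$ for the transpose and $(\cdot)^\dagger$ for the Moore-Penrose inverse. We abbreviate $T\cup\{w\}$ and $T\setminus\{w\}$ by $T+w$ and $T-w$. Vectors and matrices indexed by a subset of $\mathcal D$ are padded with zeros when necessary.

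Let $G_T$ be the graph on $T$ in which distinct points $a,b$ are adjacent if $\mathbf M_T(a,b)\ne0$. We call $T$ *full* if no entry of $\mathbf M_T$ is zero. The matrix $\mathbf M_T$ is positive semi-definite with kernel $\operatorname{im}(\mathbf X_T)$. Hence a set of at least two points is full if and only if its graph is complete.

We describe $\mathbf M_T$ by error contrasts (Harville, 1974). Let $\mathcal Z_T$ be the space of vectors $\mathbf z$ supported on $T$ with $\sum_t\mathbf z(t)\boldsymbol\phi(t)=\mathbf 0$. Orthogonality of contrasts always refers to $\langle\mathbf z,\mathbf z'\rangle:=\mathbf z^*\boldsymbol\Sigma_T\mathbf z'$. By (1), $\boldsymbol\Sigma_T^{1/2}\mathbf M_T\boldsymbol\Sigma_T^{1/2}$ is the Euclidean projection onto $\boldsymbol\Sigma_T^{1/2}\mathcal Z_T$. Thus,

$$
\mathbf M_T=\sum_i\mathbf z_i\mathbf z_i^*\quad\text{for any orthonormal basis }(\mathbf z_i)\text{ of }\mathcal Z_T. \tag{2}
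$$

In particular, row $w$ of $\mathbf M_T$ vanishes if $\boldsymbol\phi(w)\notin\operatorname{span}\boldsymbol\phi(T-w)$. Otherwise, this row spans the orthogonal complement of $\mathcal Z_{T-w}$ in $\mathcal Z_T$. In either case,

$$
\mathbf M_{T-w}(a,b)=\mathbf M_T(a,b)-\frac{\mathbf M_T(a,w)\mathbf M_T(w,b)}{\mathbf M_T(w,w)}, \tag{3}
$$

where the fraction is read as zero if row $w$ vanishes. We refer to (3) as *removing* $w$, and we use the following standard facts.

**(P1)** Removing $w$ alters only entries whose two indices are neighbors of $w$, and any two non-adjacent neighbors of $w$ become adjacent. In particular, the rows of non-neighbors are unchanged, and the maximum degree at most doubles.

**(P2)** If $U\subseteq T$, the ends of each edge of $G_U$ are joined in $G_T$ by a path whose other vertices lie in $T\setminus U$.

**(P3)** Every positive semi-definite $\mathbf Q$ of nullity at most $p$ has the form (1). Indeed, take $\operatorname{im}(\mathbf X)=\ker(\mathbf Q)$ and $\boldsymbol\Sigma=\mathbf Q^\dagger+\mathbf X\mathbf X^\dagger$. Also, a null vector of a principal block of $\mathbf Q$ is a null vector of $\mathbf Q$.

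Hence, for disjoint finite sets $S$ and $W$, the $W$-block of $\mathbf M_{S\cup W}$ defines a model on $W$ with $p$ regressors, the *conditional model given $S$*. By (3), its precision matrix on $W'\subseteq W$ is the $W'$-block of $\mathbf M_{S\cup W'}$. If the $W$-block has an inverse $\mathbf K$, this $W'$-block is the inverse of the principal submatrix $\mathbf K_{W'}$.

**(P4)** A *Jacobi matrix* is a symmetric tridiagonal matrix with non-zero subdiagonal entries. Its non-zero null vectors have non-zero first and last entries. If a Jacobi matrix $\mathbf J$ is positive-definite, then $\mathbf J^{-1}(i,j)=f_ig_j$ for $i\le j$, with all $f_i,g_j\ne0$ (Gantmacher and Krein, 2002, Chapter II). The ratios $f_i/g_i$ are distinct, since the $2\times2$ principal minors of $\mathbf J^{-1}$ are positive.

If $x_0,x_1,\dots,x_\ell$ is an induced path in $G_T$, the block of $\mathbf M_T$ on $x_1,\dots,x_\ell$ is a positive-definite Jacobi matrix. Indeed, row $x_0$ forces the first entry of any null vector of this block to vanish.

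We also recall that a *circuit* is a minimal linearly dependent family of vectors. Its dependency is unique up to scale and has no zero coefficient. The dependencies of circuits span all dependencies, and in dimension at most $p$ a circuit has at most $p+1$ elements.

**Definition 1.** Let $L\subseteq\mathcal D$ be linearly ordered. For finite $T$, a point of $T\cap L$ is *inner* if it is neither the first nor the last point of $T\cap L$. We call $L$ a *chain* if, for every finite $T\subseteq\mathcal D$, the neighbors in $G_T$ of each inner point are exactly its predecessor and its successor in $T\cap L$. A partition of $\mathcal D$ consists of *independent classes* if no $G_T$ has an edge between different classes.

## 3 Main Results

All constants in this section and in Appendix A are uniform over models with $p$ regressors.

### 3.1 Homogeneous Sequences

Let $U$ be a finite set, and let $C=(c_1,\dots,c_m)$ be a sequence of distinct points outside $U$. We say $C$ is *homogeneous over $U$* if, for each $U'\subseteq U$, the zero pattern of $\mathbf M_{U'\cup C'}$ is the same for all subsequences $C'$ of a given length. Here subsequences are identified in their order, and the pattern includes the diagonal. If $U=\varnothing$, we simply say *homogeneous*.

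This property is preserved by passing to a subsequence, reversing $C$, or shrinking $U$. By the theorem of Ramsey (1930), every set that is sufficiently large in terms of $m$ and $|U|$ contains such a sequence.

**Proposition 1.** *Let $C=(c_1,\dots,c_m)$ be homogeneous. Then one of the following holds.*

*(a) Every $C'\subseteq C$ with $p+1\le|C'|\le m-1$ is full.*

*(b) The graph $G_C$ is edgeless, the path $c_1\cdots c_m$, or the cycle $c_1\cdots c_mc_1$. Moreover, the design vectors of any two points of $C$ span $\operatorname{span}\boldsymbol\phi(C)$.*

The proof uses the inference rules for Gaussian conditional independence of Lněnička and Matúš (2007), which we verify in our singular setting. The more symmetric case of exchangeable vectors was studied by Sadeghi (2020).

### 3.2 Models of Bounded Degree

**Proposition 2.** *Suppose $\mathcal D$ is finite and every $G_T$, $T\subseteq\mathcal D$, has maximum degree at most $\Delta$. Then each connected component of $G_{\mathcal D}$ is a disjoint union of at most $(\Delta+1)^{5\Delta+4p+9}$ chains.*

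Thus, no choice of weights on a large grid or a long ladder keeps the degrees of all marginals small, as long as the nullity is bounded.

### 3.3 Models Without Full Sets

Fix an integer $n\ge\max(4,p+1)$. We call a model *thin* if it has no full set $T$ with

$$
n\le|T|\le n+p+1. \tag{4}
$$

The central step is to show that, in a thin model, only a few points can have many neighbors in a given set.

**Proposition 3.** *For every $h$, there is a number $N_0(h)$, depending only on $h,n,p$, with the following property. If the model is thin and $|U|\le h$, then at most $N_0(h)$ points $v\notin U$ have $2n$ or more neighbors in $G_{U+v}$.*

Combining this with Proposition 2, we bound the degrees of the exceptional points as well and obtain our main result.

**Theorem 4.** *There is a number $k=k(n,p)$ such that the domain of every thin model splits into independent classes, each of which is a disjoint union of at most $k$ chains.*

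By (P3), the theorem is also a statement about arbitrary positive semi-definite matrices. Inner points have degree two, so it gives the following.

**Corollary 5.** *Let $\mathbf Q$ be positive semi-definite with nullity at most $p$. Suppose its graph is connected and has more than $2k(n,p)$ vertices of degree other than two. Then some generalized Schur complement of $\mathbf Q$, of order between $n$ and $n+p+1$, has no zero entry.*

**Remark 1.** The dependence on $p$ is necessary. Let $\mathbf Q=\mathbf J\otimes\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, where $\mathbf J$ is a large positive-definite Jacobi matrix. Its graph is connected with minimum degree three. Removing a point annihilates the row of its duplicate, and the Schur complements of $\mathbf J$ are tridiagonal. Hence no full set has more than four points.

**Remark 2.** Fullness does not pass to subsets. For $0<r<1$, the matrix $\left[\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right]^{\otimes2}$ has no zero, but each of its Schur complements of order three has one. This example corresponds to the exceptional quadruple of Menger (1928), who showed that a metric space with more than four points embeds in a line if all its triples do. Theorem 4 is a local-to-global statement of a similar kind for sets of any size.

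## 4 Applications to Gaussian Process Regression

### 4.1 The Sparse Models

**Corollary 6 (Dichotomy).** *Every model satisfies exactly one of the following.*

*(a) For some $k$, the domain splits into independent classes, each a disjoint union of at most $k$ chains. Every row of every $\mathbf M_T$ then has at most $2k+1$ non-zero entries.*

*(b) For every $n\ge\max(4,p+1)$, there is a full set $T$ with $n\le|T|\le n+p+1$.*

*Proof.* If (b) fails, Theorem 4 gives the partition in (a). Given such a partition, each class contains at most $2k$ points of $T$ that are not inner. Each of these is adjacent to at most one inner point, and inner points have degree two. Hence all degrees are at most $2k$, which excludes (b). ∎

We call the model *sparse* in case (a). Thus, any uniform bound below $|T|^2$ on the number of non-zero entries for large $T$, such as $|T|^{3/2}$ or $|T|^2-1$, improves to a linear bound. We next identify the process along a chain.

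**Proposition 7.** *Let $a<b$ lie on a chain, and let $I$ be the set of chain points strictly between them. There are $g:I\to\mathbb R\setminus\{0\}$ and a strictly increasing $\tau:I\to(0,\infty)$ such that, whenever $a,b\in T$, the $(T\cap I)$-block of $\mathbf M_T$ is the inverse of*

$$
\big[\,g(s)g(t)\min(\tau(s),\tau(t))\,\big]_{s,t\in T\cap I}.
$$

*Moreover, the points of $T\cap I$ have no neighbors outside $I\cup\{a,b\}$.*

*Proof.* The last claim follows from Definition 1. By (P4), the block is a positive-definite Jacobi matrix. By (P1) and (P3), the inverses of these blocks are restrictions of a single kernel $K$ on $I$.

By (P4), the ratios $\gamma(s,t):=K(s,t)/K(s,s)$ are non-zero and satisfy $\gamma(s,t)\gamma(t,u)=\gamma(s,u)$ for $s\le t\le u$. Fix $o\in I$, and set $g(t)=\gamma(o,t)$ for $t\ge o$ and $g(t)=1/\gamma(t,o)$ for $t\le o$. With $\tau(t):=K(t,t)/g(t)^2$, we obtain $K(s,t)=g(s)g(t)\tau(s)$ for $s\le t$. Positivity of the $2\times2$ principal minors shows that $\tau$ is strictly increasing. ∎

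In other words, given its values at $a$ and $b$, the process on $I$ is independent of the rest and is, up to its mean, a rescaled and time-changed Brownian motion. This is the representation of Doob (1949).

Conversely, every finite network occurs. For the intrinsic first-order field on a compact metric graph, a training set containing the vertices has the weighted Laplacian of the subdivided graph as its precision matrix (Bolin et al., 2026). The open edges and the individual vertices are then chains. Theorem 4 shows that every sparse model has this network form.

### 4.2 Obstructions from the Regressors and the Domain

**Corollary 8.** *Suppose $\mathcal D$ contains an infinite set on which any three design vectors are linearly independent. Then, for every covariance function and every $\ell\ge p+1$, there is a full set of exactly $\ell$ points.*

*Proof.* Choose a homogeneous sequence of length $\ell+1$ in the infinite set. It cannot satisfy Proposition 1(b), so it satisfies Proposition 1(a). ∎

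The hypothesis holds if the regressors include $1,t,t^2$ or $1,\cos t,\sin t$ on an interval. It also holds if they include $1,t_1,t_2$ on an open planar set, as one sees by taking points on a circle.

The number three cannot be lowered. For $\Sigma(s,t)=\min(s,t)$, $\boldsymbol\phi(t)=(1,t)^*$, and $0<t_1<\dots<t_m$, minimizing over $\boldsymbol\beta$ gives

$$
\mathbf y^*\mathbf M_T\mathbf y=\sum_{i=1}^{m-1}\frac{(y_{i+1}-y_i)^2}{t_{i+1}-t_i}-\frac{(y_m-y_1)^2}{t_m-t_1}.
$$

Thus $G_T$ is a cycle for all $m\ge3$.

**Corollary 9.** *Let $\mathcal D\subseteq\mathbb R^d$ be non-empty, open, and connected, with $d\ge2$. If $\Sigma$ and $\boldsymbol\phi$ are continuous, then the model satisfies Corollary 6(b).*

*Proof.* Choose a finite set $S_0$ whose design vectors span $\operatorname{span}\boldsymbol\phi(\mathcal D)$, and let $S\supseteq S_0$ be finite. For $t\notin S$, let $\mathbf z_t\in\mathcal Z_{S+t}$ be orthogonal to $\mathcal Z_S$ with $\mathbf z_t(t)=1$. The kernel $K(s,t):=\langle\mathbf z_s,\mathbf z_t\rangle$ is continuous and positive on the diagonal. By (2), its restriction to a finite set $W$ is the inverse of the $W$-block of $\mathbf M_{S\cup W}$.

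Suppose $\mathcal D\setminus S$ is divided into two parts with no edge between them in any $G_T$, $T\supseteq S$. Then $K$ vanishes between the parts, so both are open. Since $\mathcal D\setminus S$ is connected, one part is empty.

Now suppose the model is sparse. Taking $S=S_0$, we see that only one class meets $\mathcal D\setminus S_0$, so some chain is infinite. Choose $a<s<b<t$ on this chain and outside $S_0$, and take $S=S_0\cup\{a,b\}$. The chain points between $a$ and $b$ and the remaining points then divide $\mathcal D\setminus S$ as above. One part contains $s$ and the other contains $t$, a contradiction. ∎

## 5 Conclusion

We determined the Gaussian process regression models whose Bott-Duffin precision matrix has a zero for every large training set. They are the models whose independent classes consist of boundedly many Brownian chains, and their precision matrices have linearly many non-zero entries. For any other model, sparsity must be obtained by restricting the training sets, changing or adding variables, or approximating.

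Two quantitative questions remain. Our bound for $k(n,p)$ comes from Ramsey's theorem and is presumably far from optimal. We also do not know whether the range of sizes in (4) can be replaced by one sufficiently large size.

## Appendix A Proofs

### A.1 Proofs of Section 3.1

*Proof of Proposition 1.* Suppose (a) fails. Let $q+1\le p+1$ be the least size of a set $T\subseteq C$ with $\mathbf M_T\ne\mathbf 0$. By homogeneity, any $q+1$ design vectors from $C$ form a circuit. Hence any $q$ of them span $\operatorname{span}\boldsymbol\phi(C)$, and by (2), all sets of size $q+1$ are full. It follows from (2) that $\mathbf M_T$ has positive diagonal if $|T|\ge q+1$. It then follows from (3) that its $2\times2$ principal minors are positive if $|T|\ge q+2$.

For distinct $a,b\notin S$, write $(ab|S)$ if $|S|\ge q-1$ and $\mathbf M_{S+a+b}(a,b)=0$. Such a statement forces $|S|\ge q$. Writing unions by juxtaposition, we have three rules.

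- **(R1)** If one of $(ab|S)$, $(ab|Sc)$ holds, and one of $(ac|S)$, $(ac|Sb)$ holds, then all four hold.
- **(R2)** If $(ab|S)$ and $(ab|Sc)$ hold, then $(ac|S)$ or $(bc|S)$ holds.
- **(R3)** If $A,B,S$ are disjoint and $(ab|S)$ holds for all $a\in A$, $b\in B$, then $G_{A\cup B\cup S}$ has no edge between $A$ and $B$.

To verify them, let $\mathbf Q=\mathbf M_{Sabc}$, $x=\mathbf Q(a,b)$, and $x'=\mathbf Q(a,c)$. The four statements in (R1) say respectively that $x-\gamma x'$, $x$, $x'-\gamma'x$, and $x'$ vanish, where $\gamma=\mathbf Q(b,c)/\mathbf Q(c,c)$ and $\gamma'=\mathbf Q(b,c)/\mathbf Q(b,b)$. Since $\gamma\gamma'<1$, the hypothesis gives $x=x'=0$. In (R2), equation (3) gives $\mathbf Q(a,c)\mathbf Q(b,c)=0$, and (R1) applies. Rule (R3) follows from (R1) by adding points of $A\cup B$ to the conditioning set one at a time.

Let $s$ be the least size of a conditioning set in a true statement. Since (a) fails, $q\le s\le m-3$. The truth of a statement depends only on the relative order of its points, so we may use any arrangement of at most $s+3$ points. Below, the numerals $1<2<\cdots$ denote points that are consecutive among the points under consideration.

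*Step (i).* Suppose $s\ge1$, and take a true $(ab|S)$ with $|S|=s$. Some $u\in S$ is next to $a$ or $b$ in the order on $Sab$. By symmetry and reversal, assume $u$ immediately follows $a$, and let $S'=S-u$.

Replacing $a,u$ by three points gives $(1b|S'2)$, $(1b|S'3)$, and $(2b|S'3)$. The last two give $(1b|S'23)$ by (R1). Hence (R2) gives $(13|S'2)$ or $(3b|S'2)$. The latter, together with $(2b|S'3)$, would give $(2b|S')$, contrary to minimality. Thus $(13|S'2)$ holds.

*Step (ii).* Suppose $s\ge2$. After discarding $b$, some point of $S'$ is next to the triple $1,2,3$. By reversal, assume it follows the triple. Suppressing the other $s-2$ conditioning points, we have $(13|24)$.

With five points, we therefore have $(13|25)$ and $(14|25)$, and so $(13|245)$. By (R2), either $(15|24)$ or $(35|24)$ holds. The former, together with $(14|25)$, would give $(14|2)$, contrary to minimality. After renaming the points in the latter, we have both

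$$
(13|24)\quad\text{and}\quad(24|13). \tag{A.1}
$$

*Step (iii).* Suppose $s\ge3$. One of the suppressed points is next to the quadruple. Reversal interchanges the two statements in (A.1), so assume this point follows the quadruple. Suppressing the other $s-3$ points, we have $(13|245)$ and $(24|135)$.

With six points, these give $(13|246)$ and $(35|246)$, and so $(13|2456)$. By (R2), either $(36|245)$ or $(16|245)$ holds. The first, with $(35|246)$, gives $(35|24)$. The second, with $(14|256)$, gives $(14|25)$. Both contradict minimality. Hence $q\le s\le2$.

*Step (iv).* If $s=0$, then $G_C$ is edgeless by (R3). If $s=1$, then Step (i) and (R3) show that $G_C$ is a subgraph of the path. A missing edge would give a statement with empty conditioning set by (P2), so $G_C$ is the path. If $s=2$, then (A.1) and (R3) show that $G_C$ is a subgraph of the cycle. A missing edge would make it a subgraph of a path, and (P2) would give a statement with one conditioning point. Hence $G_C$ is the cycle. ∎

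### A.2 Proofs of Section 3.2

**Lemma A.1.** *If $\mathcal D$ is finite and $L$ satisfies the condition in Definition 1 for $T=\mathcal D$, then $L$ is a chain.*

*Proof.* We show that the condition survives the removal of a point $w$. If $w$ is not an inner point, then any inner point adjacent to $w$ ceases to be inner, and the rows of the other inner points are unchanged. If $w$ is inner, with neighbors $a$ and $b$, then the only off-diagonal entry that can change is $(a,b)$. If $a$ or $b$ is inner, this entry was zero, so it becomes non-zero by (P1). ∎

*Proof of Proposition 2.* As long as there is a vertex of degree two with non-adjacent neighbors, remove it. By (P1), this preserves the degrees of the remaining vertices and their division into components. Let $\mathbf M$ be the resulting matrix, and put

$$
\ell_0=4(\Delta+p+1)+3,\qquad \ell_1=\ell_0+\Delta+1=5\Delta+4p+8.
$$

We claim that each component of the graph of $\mathbf M$ has diameter less than $\ell_1$. Suppose instead that $x_0,\dots,x_{\ell_1}$ is a shortest path, and call the distance from $x_0$ the *level* of a vertex.

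*Step (i).* For $t=4,8,\dots,4(\Delta+p+1)$, the vertex $x_t$ has two non-adjacent neighbors. Hence it has a third neighbor $u_t$, which is off the path and has level within one of $t$. The neighbors of $u_t$ on the path lie in three consecutive levels in $[t-2,t+2]$.

Call $u_t$ a *twin* of $x_i$ if their rows, restricted to the columns of the path, are proportional. If $u_t$ is a twin of $x_i$, interchange the names of these two vertices, once for each such $t$. We again have a shortest path. The interchanges do not interfere, since each changes the path only at a level in $[t-1,t+1]$.

Suppose $u_t$ is again a twin of $x_i$ after an interchange. The column $x_{i-1}$ shows that the two proportionality factors are reciprocal. Therefore

$$
\mathbf M(u_t,x_i)^2=\mathbf M(u_t,u_t)\,\mathbf M(x_i,x_i),
$$

and $\mathbf M$ has a null vector supported on $\{u_t,x_i\}$. These pairs are disjoint, so this happens for at most $p$ values of $t$. We thus obtain $\Delta+1$ distinct vertices $u_t$ that are not twins.

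*Step (ii).* For $\ell_0\le\ell\le\ell_1$, let $\mathbf J_\ell$ be the block on $x_1,\dots,x_\ell$, which is positive-definite by (P4). Let $\mathbf h_\ell$ be the first column of its inverse. After removing $x_1,\dots,x_\ell$, the entry $(x_0,u_t)$ equals

$$
-\mathbf M(x_0,x_1)\sum_{i=1}^{\ell_0}\mathbf M(u_t,x_i)\,\mathbf h_\ell(i). \tag{A.2}
$$

Truncate each $\mathbf h_\ell$ to its first $\ell_0$ entries. The truncated vectors lie in the two-dimensional space $\mathcal H$ annihilated by rows $2,\dots,\ell_0-1$ of $\mathbf J_{\ell_0}$. The first row maps each of them to $1$. They are distinct, since (P4) gives

$$
\mathbf h_{\ell+1}(1)-\mathbf h_\ell(1)=\frac{\mathbf J_{\ell+1}^{-1}(1,\ell+1)^2}{\mathbf J_{\ell+1}^{-1}(\ell+1,\ell+1)}>0.
$$

Hence any two of them span $\mathcal H$.

If (A.2) vanishes for two values of $\ell$, then row $u_t$, restricted to the path, is a non-zero combination of rows $x_2,\dots,x_{\ell_0-1}$. Let $x_i$ and $x_j$ be the first and last rows used. The combination is non-zero at levels $i-1$ and $j+1$. Thus $i=j$, and $u_t$ is a twin.

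Consequently, each of the $\Delta+1$ vertices from Step (i) makes (A.2) vanish for at most one of the $\Delta+2$ values of $\ell$. For some $\ell$, all of them become adjacent to $x_0$. This contradicts the degree bound and proves the claim.

*Step (iii).* By the claim, each component of $G_{\mathcal D}$ has $b\le(\Delta+1)^{\ell_1}$ vertices of degree at least three. If $b=0$, the component is a path or a cycle, and so is one chain by Lemma A.1. Otherwise, its other vertices form at most $b\Delta$ paths. These paths and the $b$ singletons are chains by Lemma A.1, which gives at most $b(\Delta+1)$ chains. ∎

### A.3 Proofs of Section 3.3

**Lemma A.2.** *In any model, suppose $v$ has at least $\ell\ge1$ neighbors in $G_T$. Then there is $U\subseteq T-v$ with $\ell\le|U|\le\ell+p$ such that $v$ is adjacent to every point of $U$ in $G_{U+v}$.*

*Proof.* Consider the contrasts $\mathbf z\in\mathcal Z_T$ with $\mathbf z(v)=1$ and at most $\ell+p$ other non-zero entries. They exist because row $v$ is non-zero. Choose one of least norm, and let $U+v$ be its support. Then $\mathbf z\perp\mathcal Z_U$, so $\mathbf z$ is proportional to row $v$ of $\mathbf M_{U+v}$.

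If $|U|<\ell$, we may add to $\mathbf z$ any contrast supported on a circuit in $T-v$ without violating the constraint. Hence $\mathbf z\perp\mathcal Z_{T-v}$. Then $\mathbf z$ is proportional to row $v$ of $\mathbf M_T$, and $v$ has fewer than $\ell$ neighbors, a contradiction. ∎

In the rest of the appendix, the model is thin, and all constants may depend on $n$ and $p$.

**Lemma A.3.** *Let $C=(c_1,\dots,c_m)$ be homogeneous over $U$, with $m\ge n+1$. Then $C$ satisfies Proposition 1(b). Moreover, for $1<i<m$, row $c_i$ of $\mathbf M_{U\cup C}$ equals row $c_i$ of $\mathbf M_C$.*

*Proof.* The first claim holds because subsets of size $n$ are not full. Let $\mathcal V=\operatorname{span}\boldsymbol\phi(C)$. For $1<j<m$, let $\mathbf r_j\in\mathcal Z_C$ be a unit contrast orthogonal to $\mathcal Z_{C-c_j}$. It is proportional to row $c_j$ of $\mathbf M_C$, so it is supported on $C_j:=\{c_{j-1},c_j,c_{j+1}\}$. By (2), it suffices to show that $\mathbf r_i\perp\mathcal Z_{U\cup C-c_i}$. Suppose this fails.

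Every dependency of $\boldsymbol\phi(U)$ modulo $\mathcal V$ extends to a contrast by using $c_{i-1}$ and $c_{i+1}$. Hence $\mathcal Z_{U\cup C-c_i}$ is spanned by $\mathcal Z_{C-c_i}$ and the spaces $\mathcal Z_{U_0\cup C_i-c_i}$, where $U_0\subseteq U$ ranges over the circuits modulo $\mathcal V$. Fix such a circuit with $\mathbf r_i\not\perp\mathcal Z_{U_0\cup C_i-c_i}$. For each $C'\subseteq C$ with at least two points, (2) gives

$$
\mathbf M_{U_0\cup C'}=\mathbf M_{C'}+\mathbf z\mathbf z^*, \tag{A.3}
$$

where $\mathbf z$ depends on $C'$, is orthogonal to $\mathcal Z_{C'}$, and has no zero on $U_0$.

Suppose $C_j\subseteq C'$. Let $\boldsymbol\zeta\in\mathcal Z_{U_0\cup C_j-c_j}$ agree with $\mathbf z$ on $U_0$, and put $\theta=\mathbf z(c_j)/\mathbf r_j(c_j)$. Then $\mathbf z-\boldsymbol\zeta-\theta\mathbf r_j\in\mathcal Z_{C-c_j}$. Taking the inner product with $\mathbf r_j$ gives $\theta=-\langle\boldsymbol\zeta,\mathbf r_j\rangle$. Therefore,

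$$
\mathbf z(c_j)\ne0\iff\mathbf r_j\not\perp\mathcal Z_{U_0\cup C_j-c_j}.
$$

The condition on the right does not involve $C'$, and it holds for $j=i$. For $C'=C_j$, the condition on the left says that $c_j$ has a neighbor in $U_0$ in $G_{U_0\cup C_j}$. By homogeneity, both conditions hold for all $1<j<m$.

Since $m\ge5$, it follows from (A.3) that $c_2$ and $c_4$ are adjacent in $G_{U_0\cup C}$. The sequence $C$ is homogeneous in the conditional model given $U_0$, so it must satisfy Proposition 1(a) in that model. Thus, for $|C'|=n$, the $C'$-block of (A.3) has no zero.

On the other hand, $G_{C'}$ is a subgraph of a cycle by (P2). Since $n\ge4$, every row of $\mathbf M_{C'}$ has a zero, so $\mathbf z$ has no zero on $C'$. Hence $U_0\cup C'$ is full. As $|U_0|\le p+1$, this contradicts thinness. ∎

*Proof of Proposition 3.* Put $m=2(n+p)^2+2$. If too many points have at least $2n$ neighbors in the stated sense, Ramsey's theorem gives a sequence $C=(c_1,\dots,c_m)$ of them that is homogeneous over $U$.

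By (P2), $c_2$ is not isolated in $G_{U\cup C}$. Lemma A.3 therefore shows that $G_C$ is a path or a cycle, and that only $c_1$ and $c_m$ have neighbors in $U$. By (P2) again, each neighbor of $c_2$ in $G_{U+c_2}$ is adjacent to $c_1$ or $c_m$ in $G_{U\cup C}$. After reversal if necessary, $c_m$ has at least $n$ neighbors in $U$.

Apply Lemma A.2, with $\ell=n-1$, to the conditional model on $U+c_m$ given $C-c_m$. After shrinking $U$, we have

$$
n-1\le|U|\le n+p-1,
$$

and $c_m$ is adjacent to all of $U$ in $G_{U\cup C}$. By Lemmas A.3 and A.1, $C$ is a chain of the model restricted to $U\cup C$. Set

$$
\mathbf Q=\mathbf M_{U\cup C},\qquad a_u=\mathbf Q(u,c_1),\qquad b_u=\mathbf Q(u,c_m)\ne0,\qquad\rho=\mathbf Q(c_1,c_m).
$$

We obtain a contradiction by adding one or two points of $C$ to $U$ so as to form a full set.

*Case 1: $\rho=0$ and some $a_u$ is zero.* The $C$-block $\mathbf J$ of $\mathbf Q$ is a Jacobi matrix. A non-zero null vector $\mathbf h$ of $\mathbf J$ would have $\mathbf h(c_m)\ne0$ and satisfy $\mathbf h(c_1)a_u+\mathbf h(c_m)b_u=0$ for all $u$, which is impossible. Hence $\mathbf J$ is positive-definite. Write $\mathbf J^{-1}(i,j)=f_ig_j$ for $i\le j$, as in (P4), and put

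$$
\tau_i=f_i/g_i,\qquad\lambda_u(\tau)=f_1a_u+\tau g_mb_u.
$$

Removing $C-c_i$ replaces row $c_i$ by $\sum_j\mathbf J^{-1}(i,j)\mathbf Q(c_j,\cdot)/\mathbf J^{-1}(i,i)$. Together with (3), this gives

$$
\mathbf M_{U+c_i}(c_i,u)=\frac{\lambda_u(\tau_i)}{f_i},\qquad
\mathbf M_{U+c_i}(u,u')=\mathbf M_U(u,u')+\frac{\lambda_u(\tau_i)\lambda_{u'}(\tau_i)}{\tau_i}.
$$

Each $\lambda_u$ has degree exactly one, and the $\tau_i$ are distinct. So each entry of the first kind vanishes for at most one $i$, and each entry of the second kind for at most two. At most $|U|^2<m$ indices give a zero off the diagonal. Hence some $U+c_i$ is full.

*Case 2: $\rho\ne0$, or no $a_u$ is zero.* Take $1<i\le m/2<j<m$, and remove all inner points of $C$ except $c_i$ and $c_j$. The diagonal entry at $c_1$ becomes a number $\alpha_i$ depending only on $i$. These numbers are distinct, since each of the successive removals of $c_2,c_3,\dots$ strictly decreases that entry. Likewise, the diagonal entries $\beta_j$ at $c_m$ depend only on $j$ and are distinct.

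The entries $e$ at $(c_1,c_i)$ and $e'$ at $(c_j,c_m)$ are non-zero, and those at $(c_1,c_j)$ and $(c_i,c_m)$ are zero. The rows of $U$ and the entry $\rho$ are unchanged. Put $\delta=\alpha_i\beta_j-\rho^2$ and $\mathbf M=\mathbf M_{U+c_i+c_j}$. If $\delta\ne0$, removing $c_1$ and $c_m$ gives

$$
\begin{aligned}
\delta\,\mathbf M(u,u')&=\delta\,\mathbf Q(u,u')-\beta_ja_ua_{u'}+\rho(a_ub_{u'}+b_ua_{u'})-\alpha_ib_ub_{u'},\\
\delta\,\mathbf M(u,c_i)/e&=\rho b_u-\beta_ja_u,\\
\delta\,\mathbf M(u,c_j)/e'&=\rho a_u-\alpha_ib_u.
\end{aligned}
$$

Regard the right-hand sides as polynomials in $(\alpha_i,\beta_j)$. In the first and third, the monomial $\alpha_i$ has a non-zero coefficient. The second is a non-zero polynomial by the assumption of this case.

Multiply $\delta$ by all these polynomials, taken over $u\in U$ and unordered pairs $u\ne u'$. The product is non-zero and has degree at most $|U|^2$ in each variable. Since $\alpha_i$ and $\beta_j$ independently take $(n+p)^2>|U|^2$ values, we can choose $i,j$ for which the product does not vanish.

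It remains to check the entry $\mathbf M(c_i,c_j)$. Suppose it is zero. Then row $c_j$ of $\mathbf M$ is also row $c_j$ of $\mathbf M_{U+c_j}$, so the latter is non-zero and orthogonal to $\mathcal Z_{U+c_i}$. By homogeneity, the rows $c$ of $\mathbf M_{U+c}$, for $c\in C$, are all non-zero and pairwise orthogonal. They form a basis of the orthogonal complement of $\mathcal Z_U$ in $\mathcal Z_{U\cup C}$. By (2), the $C$-block of $\mathbf Q$ is then diagonal, although $C$ is a chain. Hence $U+c_i+c_j$ is full.

In both cases the full set satisfies (4), a contradiction. ∎

**Lemma A.4.** *Let $r\ge1$ and $\Delta(r):=2^{r+2p}\cdot4nr$. For every $m$, there is $N_1(r,m)$ with the following property. From any list of $N_1(r,m)$ subsets of $\mathcal D$, each of size at most $r$, one can select $m$ members whose union $W$ is such that every $G_T$, $T\subseteq W$, has maximum degree at most $\Delta(r)$.*

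*Proof.* If a set occurs $m$ times, select these occurrences. Otherwise, the sunflower lemma (Erdős and Rado, 1960) gives as many members as we wish whose pairwise intersections all equal one set $S_0$. We call their parts outside $S_0$ *petals*.

Choose a set $S_1$ of at most $p$ petal points whose design vectors span those of all petals, and discard the petals meeting $S_1$. Choose $S_2$ in the same way from the remaining petals, and discard the petals meeting it. Put $S=S_0\cup S_1\cup S_2$, so that $|S|\le r+2p$. Since $S_1$ and $S_2$ are disjoint, the design vectors of $S$ span those of the remaining petals even after one point of $S$ is omitted.

Select $m$ of the remaining petals uniformly at random. Call a selected petal *bad* if one of its points $v$ has at least $2n$ neighbors in $G_{U+v}$, for some subset $U$ of the union of $S$ and the other selected petals. Given the other petals, Proposition 3 allows at most $2^hN_0(h)$ bad choices, where $h=(m+1)r+2p$. If there are enough petals, a union bound therefore gives a selection with no bad petal. Let $W'$ be the union of $S$ and these petals. It contains the union $W$ of the corresponding members.

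Let $T\subseteq W'$ omit at most one point of $S$, and let $v\in T$ lie in a petal $B$. Put $U=T\setminus B$. By (2), row $v$ of $\mathbf M_T$ lies in the orthogonal complement of $\mathcal Z_U$ in $\mathcal Z_T$. A basis of this complement is given by the rows $b$ of $\mathbf M_{U+b}$, for $b\in B\cap T$. Each has at most $2n$ non-zero entries. Hence $v$ has degree less than $2nr$.

Now let $S\subseteq T\subseteq W'$ and $s\in S$. If $s$ has a neighbor $v$ in a petal, then by (P1), every other neighbor of $s$ is adjacent to $v$ in $G_T$ or in $G_{T-s}$. Otherwise, $s$ has fewer than $|S|\le4nr$ neighbors. In either case its degree is at most $4nr$.

Finally, an arbitrary $T\subseteq W'$ is obtained from $T\cup S$ by at most $r+2p$ removals, each of which at most doubles the maximum degree. ∎

**Lemma A.5.** *There is a constant $\ell_*$ with the following property. Let $S$ and $W$ be disjoint finite sets with $|S|\le p+2$, and suppose the $W$-block of $\mathbf M_{S\cup W}$ has an inverse $\mathbf K$. Then every induced path in the graph of $\mathbf K$ has at most $\ell_*$ vertices.*

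*Proof.* Put $r=n+p+2$ and $m=(p+2)\Delta(r)+1$. A sufficiently long induced path contains $N_1(r,m)$ disjoint subpaths $P_j$ of $n$ vertices each, with no edges between them. Apply Lemma A.4 to the sets $S\cup P_j$, and let $T$ be the union of the selected sets.

By (P3), the $(T\setminus S)$-block of $\mathbf M_T$ is block diagonal, with blocks $(\mathbf K_{P_j})^{-1}$. These blocks have no zero by (P4). Since $S$ has at most $(p+2)\Delta(r)$ neighbors, some selected $P_j$ has no neighbor in $S$. This $P_j$ is a component of $G_T$, so $\mathbf M_{P_j}=(\mathbf K_{P_j})^{-1}$ by (P1). It is therefore a full set of size $n$, a contradiction. ∎

*Proof of Theorem 4.* We first bound the degrees and then pass to an arbitrary domain.

*Step (i).* Put $r=\ell_*+p+2$, and let $k_1$ be the bound of Proposition 2 for $\Delta=\Delta(r)$. Set $m=\max(2k_1+1,n)$ and $N=N_1(r,m)$.

Suppose a point $v$ has sufficiently large degree in some $G_T$, in terms of $N$ and $p$. By (P1), we may remove its non-neighbors and assume that $v$ is adjacent to all of $T-v$. Since row $v$ is non-zero, there is $S\subseteq T-v$ with $|S|\le p$ whose design vectors span $\operatorname{span}\boldsymbol\phi(T)$. By Ramsey's theorem, $T\setminus(S+v)$ contains a sequence $c_1,\dots,c_{3N}$ that is homogeneous over $\{v\}$.

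For $1\le j\le N$, put $S_j=S\cup\{c_{3j-2},c_{3j}\}$. The $(T\setminus S_j)$-block of $\mathbf M_T$ is positive-definite, because a vector in $\operatorname{im}(\mathbf X_T)$ that vanishes on $S$ is zero. Its graph is connected through $v$, so the graph of its inverse is connected as well.

Let $P_j$ be a shortest path from $v$ to $c_{3j-1}$ in the latter graph, and put $B_j=S_j\cup P_j$. Lemma A.5 gives $|B_j|\le r$. By (P3) and (P4),

$$
v\text{ and }c_{3j-1}\text{ are adjacent in }G_{B_j}. \tag{A.4}
$$

*Step (ii).* Select $m$ of the sets $B_j$ by Lemma A.4, and restrict the model to their union $W$. By (A.4) and (P2), all selected middle points $c_{3j-1}$ lie in the component of $v$ in $G_W$. By Proposition 2, this component is a union of at most $k_1$ chains of the restricted model.

Let $C$ be the subsequence formed by the $m$ selected triples. Since $m>2k_1$, some selected middle point $c=c_{3j-1}$ is an inner point of its chain relative to $C+v$. Thus $c$ has exactly two neighbors in $G_{C+v}$, its predecessor and its successor on the chain within $C+v$. By Lemma A.3, these neighbors must be $c_{3j-2}$ and $c_{3j}$. Hence $c$ lies between these two points on the chain, and $v$ does not.

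Both points belong to $B_j$. By Definition 1, the neighbors of $c$ in $G_{B_j}$ lie on the segment of the chain that they bound. This contradicts (A.4). Therefore all graphs $G_T$ have maximum degree at most some $\Delta_*=\Delta_*(n,p)$. Let $k$ be the bound of Proposition 2 for $\Delta_*$. This proves the theorem for finite $\mathcal D$.

*Step (iii).* For general $\mathcal D$, call two points equivalent if they lie in the same component of some $G_T$. By (P2), they remain in the same component when $T$ is enlarged. So this is an equivalence relation, and its classes are independent.

Fix a class $E$. The pairs consisting of a $k$-coloring of $E$ and a linear order on $E$ form a compact subspace of $\{1,\dots,k\}^E\times\{0,1\}^{E\times E}$. For finite $T\subseteq\mathcal D$, let $\mathcal F_T$ be the set of pairs for which every color class satisfies the condition of Definition 1 on all subsets of $T$. Each $\mathcal F_T$ is closed, and $\mathcal F_{T'}\subseteq\mathcal F_T$ when $T\subseteq T'$.

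Each $\mathcal F_T$ is also non-empty. Indeed, choose a finite $T'\supseteq T$ such that $T\cap E$ lies in one component of $G_{T'}$. Decompose this component into at most $k$ chains by Step (ii), and extend the resulting coloring and orders to $E$ arbitrarily.

By compactness, some pair belongs to every $\mathcal F_T$. Its color classes are the required chains. ∎
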